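# A Short Proof of Linear Time Segmentation for Strictly ITIP Costs and Small Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic programming segments a time series of length $T$ optimally in $O(T^2)$ time. Gilad-Bachrach and Verwey showed that a pruned version, DPprune, runs in $O(T\Delta)$ time when the cost has a strict inverse triangle inequality property with parameters $(\Delta,\kappa,n)$, each cost takes constant time to evaluate, and the penalty per segment satisfies $C\le\kappa/(n+1)$.

This study gives a simpler proof under the weaker condition $C\le\kappa/n$. The proof uses only an inequality that the inner loop enforces directly. It makes no use of optimal segmentations or of the correctness of pruning. The same inequality shows that the output is optimal whenever the cost has the ordinary inverse triangle inequality property. For costs with both properties, $C<\kappa/(n-1)$ is shown to be the exact range in which the parameters guarantee linear time, provided $3\le n\le\Delta+1$.

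## 1 Introduction

This work concerns the task of cutting a time series into consecutive segments so as to minimize the total cost of fitting the segments plus a penalty $C$ for each segment. Dynamic Programming (DP) solves it in quadratic time [1, 2], which is too slow for long recordings and for streams.

Several exact methods save time by discarding candidates for the last break-point. PELT [3] does so when splitting a segment never increases the cost, a condition called the inverse triangle inequality property (ITIP) in [4]. Its expected running time is linear under a stochastic model with frequent changes. Other rules prune more by using the parametric form of the cost [5, 6, 7]. The closest work is that of Gilad-Bachrach and Verwey [4], whose algorithm DPprune discards everything behind a moving barrier. Their main theorem is a deterministic $O(T\Delta)$ bound for costs that have a strict version of the ITIP (SITIP). The statement of that theorem does not mention $C$, but its proof assumes $C\le\kappa/(n+1)$. Section 4 shows that the theorem is false without some such assumption.

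The proof in [4], the only one we know of, reasons about the optimal score. It derives an inequality between optimal scores and concludes that the pruning test succeeds. For this conclusion one must know that the pruned algorithm really stores optimal scores. That takes the DP recursion, a barrier lemma [4, Lemma 4], and an induction over the run. One must also check that the inequality holds for the unfinished value seen by the test. The last two steps are left implicit in [4].

The main contribution of this work is a proof that needs none of these steps. Until the barrier passes the start of a window, the algorithm examines every segment inside the window. The stored values therefore satisfy the required inequalities by construction, whether or not they are optimal. The whole proof of the $O(T\Delta)$ bound, for SITIP costs and $C\le\kappa/n$, is Lemma 1 and Theorem 1 below. Optimality under the ITIP is a separate consequence of Lemma 1.

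Some ingredients are borrowed. Summing over the pieces of a window, and splitting a segment in three around a barrier, both come from [4]. Viewing the DP as a shortest path problem is standard [8], and so is the use of reduced costs to certify shortest paths [9, 10]. No result from these papers is assumed.

## 2 Basic definitions

Times are integers between $0$ and $T$. A *cost function* assigns a number $\text{cost}(s\to t]\ge0$ to each segment $(s,t]$, and assigns $0$ to empty segments. As in [4], evaluating it is assumed to take $O(1)$ steps. Fix a penalty $C\ge0$. The *score* of a segmentation $0=t_1<\dots<t_{k+1}=t$ is
$$kC+\sum_{i=1}^{k}\text{cost}(t_i\to t_{i+1}],$$
and $\text{opt}(t)$ denotes the smallest score, with $\text{opt}(0)=0$. The next two definitions are from [4].

**Definition 1.** *A cost function has the ITIP if, whenever $s\le u\le t$,*
$$\text{cost}(s\to t]\ge\text{cost}(s\to u]+\text{cost}(u\to t].$$

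**Definition 2.** *Let $\kappa>0$. A cost function is $(\Delta,\kappa,n)$ SITIP if every window $(s,s+\Delta]$ in the data has points $s=t_1\le\dots\le t_n=s+\Delta$ with*
$$\text{cost}(s\to s+\Delta]\ge\kappa+\sum_{i=1}^{n-1}\text{cost}(t_i\to t_{i+1}].$$

Here $n$ counts points, as in the proof in [4]. If $n$ is taken to count pieces, the condition $C\le\kappa/n$ below becomes $C\le\kappa/(n+1)$, so the theorem of [4] is covered under either reading.

Algorithm 1 is DPprune. Its array is renamed $V$, since we do not assume that it holds optimal scores.

```
barrier ← 0;  V[0] ← 0
for t ← 1 to T do                                      // round t
    V[t] ← ∞
    for s ← t−1 down to barrier do                     // visit (s,t)
        if cost(s→t] ≥ V[t] − V[s] + C then            // test
            barrier ← s;  break
        if V[s] + cost(s→t] + C < V[t] then            // update
            V[t] ← V[s] + cost(s→t] + C;  prev[t] ← s
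output the segment ends T, prev[T], prev[prev[T]], ... until 0 is reached
```

**Algorithm 1:** DPprune [4].

The barrier never decreases. The first visit of round $t$ always performs an update, after which $V[t]$ is finite and $\text{prev}[t]<t$. The output stage therefore takes $O(T)$ steps.

## 3 Analysis of the accelerated DP

At any moment of the run, define the *reduced cost* from the current contents of the array:
$$r(s,t)=V[s]+\text{cost}(s\to t]-V[t].$$
In these terms a visit is easy to describe. If $r(s,t)\ge C$, the barrier is set to $s$ and the round ends. If $r(s,t)<-C$, then $V[t]$ is lowered until $r(s,t)=-C$. Otherwise nothing happens.

The values of $V$ cancel along a chain of segments, so splitting a segment saves exactly as much reduced cost as it saves cost. Hence the inequalities of Definitions 1 and 2 also hold with $r$ in place of cost, whatever finite values $V$ contains. The only other fact needed is the following.

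**Lemma 1.** *Once $(s,t)$ has been visited, $r(s,t)\ge-C$ for the rest of the run.*

*Proof.* In all three cases the visit leaves $r(s,t)\ge-C$. Afterwards $V[s]$ is fixed and $V[t]$ can only decrease. $\square$

This already gives the main theorem.

**Theorem 1.** *If the cost function is $(\Delta,\kappa,n)$ SITIP and $C\le\kappa/n$, then each round of DPprune makes at most $\Delta$ visits. Hence DPprune runs in $O(T\Delta)$ time.*

*Proof.* It suffices to show that if round $t$ reaches $s=t-\Delta$, then it stops there. At that moment the barrier is at most $s$, so it has been at most $s$ throughout the run. Thus no round has stopped to the right of $s$, and every pair $s\le u<v\le t$ other than $(s,t)$ has been visited.

Take the points $s=t_1\le\dots\le t_n=t$ of Definition 2. Since $\kappa>0$, no piece is the whole window. So each piece is empty or has been visited, and Lemma 1 gives
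$$r(s,t)\ \ge\ \kappa+\sum_{i=1}^{n-1}r(t_i,t_{i+1})\ \ge\ \kappa-(n-1)C\ \ge\ C .$$
The test succeeds and the round ends. $\square$

The ITIP was not used. It enters in showing that the output is optimal, where it extends Lemma 1 to the pairs that were never visited.

**Theorem 2.** *If the cost function has the ITIP, then for every $C\ge0$ DPprune ends with $V[t]=\text{opt}(t)$ for all $t$ and outputs an optimal segmentation.*

*Proof.* Use the final values of $V$. We show that $r(s,t)\ge-C$ for all $s\le t$, by induction on $t-s$. Empty segments have $r=0$, and visited pairs are covered by Lemma 1. For any other pair, round $t$ ended with the barrier at some $a>s$. This barrier was set at the last step of a round $b$ with $a<b\le t$, so $r(a,b)\ge C$. The ITIP and the induction hypothesis give
$$r(s,t)\ \ge\ r(s,a)+r(a,b)+r(b,t)\ \ge\ -C+C-C\ =\ -C .$$

The score of any segmentation of $(0,t]$ equals $V[t]+\sum_i\big(r(t_i,t_{i+1})+C\big)$, so it is at least $V[t]$. Equality holds for the segmentation obtained by following prev, because $r(\text{prev}[v],v)=-C$ for every $v\ge1$. $\square$

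Note that Definition 2 asks for $\kappa>0$. Allowing $\kappa=0$ in Theorem 1 would add only the case $C=0$. In that case the ITIP and Lemma 1 give $r(t-2,t)\ge r(t-2,t-1)+r(t-1,t)\ge0$, so each round makes at most two visits.

## 4 The range of the penalty

This section is not needed for the proofs above. It determines how large $C$ may be for costs that have both properties. First, applying Theorem 1 to longer windows extends the range.

**Corollary 1.** *Suppose that the cost function has the ITIP and is $(\Delta,\kappa,n)$ SITIP, and that $C<\kappa/(n-1)$. Then DPprune finds an optimal segmentation in $O(Tm\Delta)$ time, where*
$$m=\max\left(1,\left\lceil\frac{C}{\kappa-(n-1)C}\right\rceil\right).$$

*Proof.* Cut a window of length $m\Delta$ into $m$ windows of length $\Delta$ using the ITIP, and split each of them as in Definition 2. This shows that the cost is $(m\Delta,\,m\kappa,\,m(n-1)+1)$ SITIP. The choice of $m$ gives $(m(n-1)+1)\,C\le m\kappa$, so Theorems 1 and 2 apply. $\square$

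Some restriction on $C$ is necessary. It is observed in [4] that no barrier is found for the cost $\max(0,t-s-1)$ with $C=2$, and this cost is in fact $(2,1,3)$ SITIP. The next lemma shows that the threshold of Corollary 1 is exact. Its assumption $3\le n\le\Delta+1$ loses nothing, since a split with $\kappa>0$ has at least $2$ and at most $\Delta$ non-empty pieces.

**Lemma 2.** *Let $3\le n\le\Delta+1$, $\kappa>0$ and $C\ge\kappa/(n-1)$. There is a $(\Delta,\kappa,n)$ SITIP cost function with the ITIP on which DPprune makes $T(T+1)/2$ visits, for every $T$.*

*Proof.* Put $\lambda=\kappa/(n-1)\le C$. Let $d(\ell)=0$ if $\Delta$ divides $\ell$, and $d(\ell)=1$ otherwise. Define
$$\text{cost}(s\to t]=\lambda\,\big(t-s-d(t-s)\big).$$
This cost is non-negative, and it has the ITIP because $d(\ell+\ell')\le d(\ell)+d(\ell')$. Cutting a window of length $\Delta$ into $n-1\ge2$ non-empty pieces saves $(n-1)\lambda=\kappa$, so it is $(\Delta,\kappa,n)$ SITIP.

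Let $e(t)=\text{opt}(t)-\lambda t$. A segmentation of $(0,t]$ with lengths $\ell_i$ has score
$$\lambda t+\sum_i\big(C-\lambda d(\ell_i)\big),$$
and each term of the sum is at least $C-\lambda\ge0$. Hence $e(t)\ge C-\lambda$ for $t\ge1$. Also $e(s)\le C$ for all $s$, by using at most one segment.

Now let $s<t$. If $C>\lambda$, then $e(s)-e(t)\le\lambda<C$. If $C=\lambda$, then segments of length one show that $e$ is identically zero, and again $e(s)-e(t)<C$. By Theorem 2, during the visit to $(s,t)$ we have $V[s]=\text{opt}(s)$ and $V[t]\ge\text{opt}(t)$. Therefore
$$r(s,t)\le e(s)-e(t)<C .$$
The test never succeeds, so every pair is visited. $\square$

## 5 Conclusions

The analysis of DPprune rests on one inequality, $r\ge-C$, which each visit enforces. Summing it over the pieces of a window gives the $O(T\Delta)$ bound for SITIP costs with $C\le\kappa/n$. Combining it with the ITIP gives optimality. The argument relies on every pair inside the window being visited, so it does not cover the variant in [4] that also skips candidates. Whether that variant has a comparable bound is left for future work.
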